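# Compact Random Feature Maps of Fixed Degree Below the $\log^r n$ Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A compact random feature map (CRAFTMap) approximates the kernel $\langle x,y\rangle^r$ by computing $D$ products of $r$ linear forms and then applying a linear down-projection. Fix the degree $r\ge2$ and a sufficiently small accuracy. We show that on $n$ unit vectors in dimension $d\ge\log n$, the original CRAFTMaps need $D=\Omega(\log^r n)$, but that their architecture does not. A down-projection built from Hamming slices of the Hadamard transform achieves $D=O((\log n)^{\beta}\sqrt{\log\log n})$, where $\beta=1/\log_2(1+1/r)<0.7r+0.35$.

We also determine the price of this saving. If relative noise in the products is amplified by a factor $\kappa$ in mean square, then $D\kappa=\Omega(\log^r n)$ for every joint distribution of the two projections. Our maps attain this trade-off up to constants for $1\le\kappa\le(\log n)^{r-\beta}/\sqrt{\log\log n}$. Finally, up-projections that convolve weighted Gaussian sketches, as ours does, need $D=\Omega((\log n)^{r/3})$ in dimension $d\ge n$, whatever the value of $\kappa$.

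## 1 Introduction

Random feature maps turn kernel methods into linear ones by approximating a kernel with an explicit inner product. For the polynomial kernel $\langle x,y\rangle^r$, the standard feature is a product of $r$ random linear forms (Kar & Karnick, 2012). Hamid, Xiao, Gittens and DeCoste (2014) proposed to compute a large number $D$ of these products and then compress them to $E$ coordinates with a Johnson–Lindenstrauss (JL) matrix. Their CRAFTMaps have additive error $\varepsilon$ on $n$ unit vectors when $D$ is of order $4^r\varepsilon^{-2}(\log n)^{2r+2}$ and $E$ is of order $\varepsilon^{-2}\log n$.

The output dimension is already that of the JL lemma, so the question is how far $D$ can be reduced. For fixed $r$ and independent Rademacher features, Ahle et al. (2020) showed that the right order is $\varepsilon^{-2}\log n+\varepsilon^{-1}\log^r n$. The second term reflects the heavy tail of a single product: on some data point, one feature is large enough to spoil the norm. A JL matrix preserves this error along with everything else.

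In this work we show that a down-projection designed together with the up-projection can *remove* the error. For fixed $r$ and $\varepsilon$, the exponent of $\log n$ drops to
$$\beta=\frac1{\log_2(1+1/r)}<\Big(r+\frac12\Big)\ln2,$$
at the cost of a factor $\sqrt{\log\log n}$ (Theorem 3.5). The map is unbiased and keeps the JL output dimension.

| Exponent of $\log n$ in $D$ | $r=2$ | $r=3$ | $r=5$ | $r=7$ | $r=9$ |
|---|---|---|---|---|---|
| Hamid et al. (2014) | 6 | 8 | 12 | 16 | 20 |
| Ahle et al. (2020) | 2 | 3 | 5 | 7 | 9 |
| This work | 1.71 | 2.41 | 3.80 | 5.19 | 6.58 |

As a consequence, at fixed degree and accuracy the kernel can be approximated on the entire sphere of $\mathbb R^d$ from $O(d^\beta\sqrt{\log d})$ products. This is polynomially fewer than the number of monomials of degree $r$.

The saving comes from cancellation between features, and cancellation amplifies noise. We measure this by a *noise gain* $\kappa$, which is $O(1)$ for the original CRAFTMaps. For fixed $r$, small $\varepsilon$ and large $n$, we prove that every up/down map satisfies
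$$D\kappa\gtrsim\min\{d^r,\ \varepsilon^{-1}\log^r n\}$$
(Theorem 3.2). When $\varepsilon\ge(\log n)^{1-r}$ and $d\ge\varepsilon^{-1/r}\log n$, our maps match this bound up to constants depending on $r$, from $\kappa=1$ all the way to their smallest value of $D$.

When $\kappa$ is unrestricted, we do not determine the best exponent. Within the family of Gaussian convolution maps, which contains our construction, we show that for $d\ge n$ it lies between $r/3$ and $\beta$ (Theorem 4.1).

## 2 Related Work

The closest results concern particular distributions of features. Besides the bound of Ahle et al. (2020), Bamberger et al. (2022) found the same exponent $r$ for Kronecker fast JL transforms, with a matching lower bound for that family. Recent sharp analyses treat independent sparse features (Dai et al., 2026) and subspace embeddings (Beretta & Musco, 2026). TensorSketch (Pham & Pagh, 2013) improves the running time, and complex weights improve the variance (Wacker et al., 2023). All these maps have bounded noise gain at fixed degree, so Theorem 3.2 covers them together. Meyer et al. (2025) prove lower bounds for Kronecker queries that trade the number of queries against a condition number. Their bounds concern the exponential dependence on $r$, whereas ours concern the dependence on $n$.

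One can also avoid $\log^r n$ by leaving the two-step architecture. The recursive sketch of Ahle et al. (2020) alternates several rounds of multiplication and compression. Median estimators give up the inner-product form of the approximation. We keep a single round of products and a linear down-projection, and we claim no speed-up over recursive sketches.

Our construction uses an identity from exact exponential algorithms. It generalizes Glynn's (2010) formula for the permanent and is a form of fast subset convolution (Björklund et al., 2007). For $r=2$, the tensor it computes is the balanced tripartition tensor (Björklund & Kaski, 2024; Pratt, 2024). The idea of using it here comes from the W tensor, whose squared ratio of Frobenius to spectral norm exceeds its border rank of two (see Eisenmann & Uschmajew, 2021). Our tensor is a restriction of a Kronecker power of the W tensor.

## 3 Compact Random Feature Maps on Hamming Slices

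We first define the model and show that a small noise gain forces $\log^r n$ products. We then give the construction, prove its error bounds, and describe how to evaluate it.

### 3.1 Preliminaries

Throughout, $r\ge2$ is a fixed integer and $\ell=\ln n$. Constants $C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $r$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Complex inner products are Hermitian.

An **up/down map of width $D$** is a random map
$$G(x)=QZ(x)=\sum_{a=1}^D q_aZ_a(x),\qquad Z_a(x)=\prod_{j=1}^r w_{a,j}^{\mathsf T}x .$$
The vectors $w_{a,j}\in\mathbb C^d$ and $q_a\in\mathbb C^E$ may have any joint distribution that does not depend on the data. The map is **$(n,\varepsilon)$-accurate** if, for each set $X$ of at most $n$ unit vectors in $\mathbb R^d$, with probability at least $3/4$,
$$|\langle G(x),G(y)\rangle-\langle x,y\rangle^r|\le\varepsilon\quad\text{for all }x,y\in X.$$
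Its **noise gain** is
$$\kappa=\mathbb E\sum_{a=1}^D|q_a|^2|Z_a(u)|^2,$$
where $u$ is an independent uniform point of the unit sphere. If each $Z_a(u)$ suffers an independent centered relative error of variance $\sigma^2$, the mean squared error of the output is exactly $\sigma^2\kappa$.

If $Q$ is independent of $Z$ and $\mathbb EQ^*Q=I$, then $\kappa=\mathbb E|Z(u)|^2$. This equals $1$ for every unbiased up-projection. TensorSketch is included, after absorbing its inverse Fourier transform into $Q$. In the Hadamard up-projection of Hamid et al., each factor is a Rademacher sum, so the inequalities of Hölder and Khintchine give $\kappa\lesssim1$. Splitting an output into real and imaginary parts doubles $D$ and leaves $\kappa$ unchanged.

We use two published moment estimates. For a real tensor $A$ and a partition $\mathcal J=\{J_1,\dots,J_j\}$ of its modes, put
$$\|A\|_{\mathcal J}=\sup_{|v_1|=\dots=|v_j|=1}\ \sum_{\mathbf a}A_{\mathbf a}\prod_{i=1}^j v_i(\mathbf a_{J_i}).$$
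One block gives the Frobenius norm, and singleton blocks give the spectral norm. Let $p\ge2$ and let $g,g_1,g_2,\dots$ be independent standard Gaussian vectors. Latała (2006) proved that if $A$ has order $t$, then
$$\|\langle A,g_1\otimes\dots\otimes g_t\rangle\|_p\le C_t\sum_{\mathcal J}p^{|\mathcal J|/2}\|A\|_{\mathcal J}.\tag{1}$$
Adamczak and Wolff (2015, Theorem 1.3) proved that a real polynomial $f$ of degree at most $2r$ satisfies
$$\|f(g)-\mathbb Ef(g)\|_p\asymp\sum_{t=1}^{2r}\sum_{\mathcal J}p^{|\mathcal J|/2}\|\mathbb E\nabla^tf(g)\|_{\mathcal J},\tag{2}$$
where the inner sum runs over partitions of $\{1,\dots,t\}$.

### 3.2 Limitations of Maps with Small Noise Gain

The first lemma says that a homogeneous polynomial which is rarely large at a Gaussian point is controlled in every direction.

**Lemma 3.1.** *Let $f:\mathbb R^N\to\mathbb C^E$ be a homogeneous polynomial map of degree $t\ge1$, and let $\psi$ be nondecreasing. Suppose that $|f(g)|\le\psi(|g|^2)$ with probability at least $1-e^{-L}$, where $L\ge4\ln(4t+4)$. Then every unit vector $v$ satisfies*
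$$|f(v)|\le C_t\,L^{-t/2}\,\psi(4N+L).$$

**Proof:** Let $B$ be the set where the assumed bound fails. The density of $g+\rho v$ with respect to $g$ has second moment $e^{\rho^2}$. For $0\le\rho\le\sqrt{L/2}$, Cauchy–Schwarz therefore gives
$$\Pr(g+\rho v\in B)\le e^{-L/2}e^{\rho^2/2}\le e^{-L/4}\le\frac1{4(t+1)}.$$
Put $\tau=\sqrt{L/2}/t$. Since $\Pr(|g|^2>2N)\le1/2$, there is a point $g$ with $|g|^2\le2N$ such that $g+j\tau v\notin B$ for $j=0,\dots,t$. These $t+1$ points have squared norm at most $4N+L$. The claim follows from the finite difference identity
$$t!\,\tau^tf(v)=\sum_{j=0}^t(-1)^{t-j}\binom tj f(g+j\tau v).\qquad\square$$

**Theorem 3.2.** *There are $\varepsilon_r>0$ and $n_r$ such that, for $0<\varepsilon\le\varepsilon_r$, $n\ge n_r$ and $d\ge1$, every $(n,\varepsilon)$-accurate up/down map satisfies*
$$D\kappa\gtrsim\min\{d^r,\ \ell^r/\varepsilon\}.$$

**Proof:** We may assume that $\kappa<\infty$.

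*Step 1: fixing a realization.* For independent standard Gaussian vectors $g,h\in\mathbb R^d$, put $x_j=g+jh$ for $0\le j\le r$. Call $(g,h)$ bad if, for some $j,j'$,
$$|\langle G(x_j),G(x_{j'})\rangle-\langle x_j,x_{j'}\rangle^r|>\varepsilon|x_j|^r|x_{j'}|^r.$$
Let $\delta(G)$ be the probability of this event given $G$. Apply accuracy to the normalized points arising from $m=\lfloor n/(r+1)\rfloor$ independent pairs. This gives $\mathbb E(1-\delta(G))^m\ge3/4$, and hence
$$\Pr(\delta(G)>1/m)\le\frac{1/4}{1-1/e}<\frac12.$$
By Markov's inequality, we can fix a realization with
$$\delta(G)\le1/m,\qquad\sum_a|q_a|^2\,\mathbb E_u|Z_a(u)|^2\le2\kappa.$$
Write $G(x)=A(x,\dots,x)$ with $A$ symmetric and $r$-linear, and extend both maps to $\mathbb C^d$.

*Step 2: the Frobenius norm of $A$ is large.* Let $z=g+\mathrm ih$. Lagrange interpolation gives constants $\lambda_0,\dots,\lambda_r\in\mathbb C$ such that $z^{\otimes r}=\sum_j\lambda_jx_j^{\otimes r}$, and so $G(z)=\sum_j\lambda_jG(x_j)$. If $(g,h)$ is not bad, expanding the two squared norms shows that
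$$\big||G(z)|^2-|z|^{2r}\big|\le\varepsilon\Big(\sum_j|\lambda_j||x_j|^r\Big)^2\le C\varepsilon|z|^{2r}.$$
Choose $\varepsilon_r\le1$ with $C\varepsilon_r\le1/2$. The Paley–Zygmund inequality gives $\Pr(|z|^2\ge d)\ge1/8$, and $\delta(G)\le1/16$ for large $n$. Wick's formula now yields
$$2^rr!\,\|A\|_F^2=\mathbb E|G(z)|^2\ge d^r/32.\tag{3}$$

*Step 3: the spectral norm of $A$ is small.* Apply Lemma 3.1 to $f(x)=|G(x)|^2-|x|^{2r}$, with $t=2r$, $\psi(y)=\varepsilon y^r$ and $L=\ln m\asymp\ell$. Its hypothesis holds because $x_0=g$. For all real unit vectors $v$ we get
$$|G(v)|^2\lesssim R:=1+\varepsilon(d/\ell)^r.$$
By polarization, followed by splitting each argument into real and imaginary parts,
$$|A(v_1,\dots,v_r)|\lesssim\sqrt R\,\prod_j|v_j|\qquad\text{for all }v_j\in\mathbb C^d.\tag{4}$$

*Step 4: comparison.* The tensor $A$ is the orthogonal projection of $\sum_aq_a\otimes w_{a,1}\otimes\dots\otimes w_{a,r}$ onto the tensors that are symmetric in their last $r$ modes. Taking the inner product of this sum with $A$ and using (4) gives
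$$\|A\|_F^2\lesssim\sqrt R\,\sum_a|q_a|\prod_j|w_{a,j}|.\tag{5}$$
For $w\ne0$, the real or the imaginary part of $w$ has norm at least $|w|/\sqrt2$. Thus $\mathbb E\ln|w^{\mathsf T}g|^2\ge\ln|w|^2-C$, and Jensen's inequality gives $\mathbb E|Z_a(g)|^2\gtrsim\prod_j|w_{a,j}|^2$. Since $\mathbb E|g|^{2r}\lesssim d^r$, it follows that
$$\prod_j|w_{a,j}|^2\lesssim d^r\,\mathbb E_u|Z_a(u)|^2.$$
Insert this in (5), apply Cauchy–Schwarz, and compare with (3). The result is $d^r\lesssim\sqrt{R\,d^rD\kappa}$. Hence $D\kappa\gtrsim d^r/R\gtrsim\min\{d^r,\ell^r/\varepsilon\}$. $\square$

In particular, no choice of an unbiased up-projection can lower the exponent $r$ as long as the down-projection is an independent isotropic matrix.

### 3.3 Up/Down Projections Using Hamming Slices

Let $s\ge0$ be an integer and put $k=(r+1)s$. Let $\mathcal S$ be the *Hamming slice* consisting of the $s$-element subsets of $[k]$, and define
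$$N=\binom ks,\qquad P=\frac{k!}{(s!)^{r+1}},\qquad\mu=\Big(\frac{N^{r+1}}P\Big)^{1/r}=\frac{k!}{((rs)!)^{1+1/r}}.$$
Here $P$ counts the tuples in $\mathcal S^{r+1}$ that partition $[k]$, so $\mu\ge1$. For $\xi\in\{\pm1\}^k$, write $\chi_S(\xi)=\prod_{i\in S}\xi_i$. These are the entries of the Hadamard matrix of size $2^k$.

> **Algorithm 1: CRAFTMaps on Hamming slices**
>
> **Input:** Slice size $s$, number of blocks $M$, output dimension $E$.
>
> **Output:** An up/down map $G:\mathbb R^d\to\mathbb R^E$ of width $D=2^kM$.
>
> 1. **Up project.** Draw independent $w_{j,S}\sim\mathcal N(0,I_d)$ for $j\in[r]$ and $S\in\mathcal S$. For $\xi\in\{\pm1\}^k$, set
> $$Z_\xi(x)=\prod_{j=1}^r\Big(\sum_{S\in\mathcal S}\chi_S(\xi)\,w_{j,S}^{\mathsf T}x\Big).$$
> 2. **Down project.** For $S\in\mathcal S$, set
> $$F_S(x)=\frac1{2^k\sqrt P}\sum_\xi\chi_{[k]\setminus S}(\xi)\,Z_\xi(x).$$
> 3. **Combine.** Concatenate $M$ independent copies of $F/\sqrt M$. Multiply by an independent matrix with $E$ rows and independent uniform entries $\pm1/\sqrt E$.

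Steps 2 and 3 together form a single linear down-projection. For $s=0$, the algorithm is the Gaussian CRAFTMap analyzed by Hamid et al.

The average of $\chi_{[k]\setminus S_0}\chi_{S_1}\cdots\chi_{S_r}$ over $\xi$ is $1$ if $S_1\triangle\cdots\triangle S_r=[k]\setminus S_0$, and is $0$ otherwise. The set $[k]\setminus S_0$ has $rs$ elements, so this equality forces $S_1,\dots,S_r$ to be disjoint. Therefore
$$F_{S_0}(x)=\sum_{S_1,\dots,S_r}T(S_0,\dots,S_r)\prod_{j=1}^rw_{j,S_j}^{\mathsf T}x,\tag{6}$$
where $T=P^{-1/2}$ on tuples that partition $[k]$ and $T=0$ elsewhere. All terms with overlapping sets have canceled.

Since $\|T\|_F=1$, we have $\mathbb E\langle F(x),F(y)\rangle=\langle x,y\rangle^r$, and so $G$ is unbiased. Each of the $2^k$ columns in Step 2 has squared norm $N/(4^kP)$, and $\mathbb EZ_\xi(u)^2=N^r$. Step 3 does not change the noise gain. Thus
$$\kappa=\mu^r/2^k,\qquad D\kappa=M\mu^r.\tag{7}$$

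### 3.4 Error Bounds

We show that a single block has bounded moments up to order $\mu$. This rests on the following estimate for $T$.

**Lemma 3.3.** *Every partition $\mathcal J$ of the $r+1$ modes of $T$ satisfies $\|T\|_{\mathcal J}^2\le\mu^{1-|\mathcal J|}$.*

**Proof:** The case $s=0$ is trivial. Let $\mathcal J$ have blocks of sizes $m_1,\dots,m_j$, and put $k_i=m_is$. Let $(U_1,\dots,U_j)$ be a uniformly random partition of $[k]$ with $|U_i|=k_i$. For nonnegative functions $f_i$ we have
$$\mathbb E\prod_if_i(U_i)\le\prod_i\big(\mathbb Ef_i(U_i)^2\big)^{1/2}.\tag{8}$$
This is a block form of the permanent inequality of Carlen, Lieb and Loss (2006); see Roos (2019) for extensions to subset convolutions. For completeness we give a proof by transpositions.

Among the maximizers of the left side subject to $\mathbb Ef_i^2=1$, choose one that minimizes $\sum_i\mathbb Ef_i^4$. For a transposition $\tau$ of $[k]$, put
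$$f_i^\tau(U)=\sqrt{\big(f_i(U)^2+f_i(\tau U)^2\big)/2}.$$
This preserves the second moment. It strictly lowers the fourth moment unless $f_i$ is $\tau$-invariant. A transposition changes either no part of a partition or exactly two parts, so Cauchy–Schwarz gives
$$\prod_if_i(U_i)+\prod_if_i(\tau U_i)\le2\prod_if_i^\tau(U_i).$$
Hence $(f_i^\tau)$ is also a maximizer. Each $f_i$ must therefore be invariant under all transpositions, and so is constant. This proves (8).

Now let $v_1,\dots,v_j$ be unit test vectors for $\|T\|_{\mathcal J}$. A set $U$ of size $k_i$ has $P_i=k_i!/(s!)^{m_i}$ ordered partitions into $s$-element sets. Let $f_i(U)$ be $P_i^{-1/2}$ times the sum of the absolute values of the entries of $v_i$ indexed by these partitions. Then $\sum_Uf_i(U)^2\le1$ by Cauchy–Schwarz.

Put $P'=k!/\prod_ik_i!$, so that $P=P'\prod_iP_i$. The value of $T$ on the test vectors is at most $\sqrt{P'}\,\mathbb E\prod_if_i(U_i)$. By (8),
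$$\|T\|_{\mathcal J}^2\le\frac{P'}{\prod_i\binom k{k_i}}=\frac{\prod_i(k-k_i)!}{(k!)^{j-1}}.$$
The numbers $k-k_i$ are at most $rs$ and sum to $(j-1)k$. Since $t!\le((rs)!)^{t/(rs)}$ for $0\le t\le rs$, the right side is at most $\mu^{1-j}$. $\square$

**Lemma 3.4.** *Let $F^{(1)},\dots,F^{(M)}$ be independent copies of $F$. For unit vectors $x,y$ and $p\ge\max\{2,\mu\}$,*
$$\Big\|\frac1M\sum_{i=1}^M\langle F^{(i)}(x),F^{(i)}(y)\rangle-\langle x,y\rangle^r\Big\|_p\lesssim\sqrt{\frac p{\mu M}}+\frac1M\Big(\frac p\mu\Big)^r.$$

**Proof:** The vectors $g_j=(w_{j,S}^{\mathsf T}x)_{S\in\mathcal S}$ are independent standard Gaussians. Let $g_0$ be one more. By (6),
$$\langle T,g_0\otimes\dots\otimes g_r\rangle=\langle g_0,F(x)\rangle.$$
The $L^q$ norm of the right side is of order $\sqrt q\,\big\||F(x)|\big\|_q$. For $q=4\mu$, (1) and Lemma 3.3 bound the $L^q$ norm of the left side by $C\sqrt q$. Thus $\big\||F(x)|\big\|_{4\mu}\lesssim1$, and the same holds for $y$.

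Let $Y=\langle F(x),F(y)\rangle$, which is a polynomial of degree $2r$ in the Gaussian weights. Cauchy–Schwarz gives $\|Y-\mathbb EY\|_{2\mu}\lesssim1$. The *lower* estimate in (2) therefore implies
$$\|\mathbb E\nabla^tY\|_{\mathcal J}\lesssim\mu^{-|\mathcal J|/2}\qquad\text{for all }1\le t\le2r\text{ and all }\mathcal J.\tag{9}$$

Let $\bar Y$ be the average of $M$ independent copies of $Y$. Then $\mathbb E\nabla^t\bar Y$ is block diagonal, with $M$ blocks equal to $M^{-1}\mathbb E\nabla^tY$. Its Frobenius norm is $M^{-1/2}$ times that of $\mathbb E\nabla^tY$.

For $|\mathcal J|=j\ge2$, take unit test vectors $v_1,\dots,v_j$, and let $v_b^{(i)}$ be the restriction of $v_b$ to the $i$-th block. Then
$$\sum_i\prod_{b=1}^j|v_b^{(i)}|\le\sum_i|v_1^{(i)}||v_2^{(i)}|\le1.$$
So $\|\mathbb E\nabla^t\bar Y\|_{\mathcal J}\le M^{-1}\|\mathbb E\nabla^tY\|_{\mathcal J}$. The upper estimate in (2), together with (9), gives
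$$\|\bar Y-\mathbb E\bar Y\|_p\lesssim\sqrt{\frac p{\mu M}}+\frac1M\sum_{j=2}^{2r}\Big(\frac p\mu\Big)^{j/2}.$$
The claim follows because $p\ge\mu$. $\square$

The quantity $\Lambda=\varepsilon\ell^{r-1}$ is the ratio of the heavy-tail term $\ell^r/\varepsilon$ to the JL dimension $\ell/\varepsilon^2$. If $\Lambda<1$, independent features already reach the JL dimension. For $\Lambda\ge1$, put
$$\theta=\frac{r-\beta}{r-1}>0,\qquad K_*=\frac{\Lambda^\theta}{\sqrt{\ln(e\Lambda)}}.$$

**Theorem 3.5.** *Let $n\ge3$, $0<\varepsilon\le1$, $\Lambda\ge1$ and $K\ge1$. The parameters of Algorithm 1 can be chosen so that, in every dimension $d$, it gives an unbiased $(n,\varepsilon)$-accurate map with*
$$\kappa\le K,\qquad E\lesssim\frac\ell{\varepsilon^2},\qquad D\lesssim\frac{\ell^r}{\varepsilon\min\{K,K_*\}}.$$
*Its failure probability is at most $2n^{-3}$. In particular, one can achieve*
$$D\lesssim\varepsilon^{-1-\theta}\,\ell^{\beta}\sqrt{\ln(e\ell)}.$$

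**Proof:** Write $\mu_s$ and $\kappa_s$ for the values of $\mu$ and $\kappa$ at slice size $s$. Stirling's formula gives
$$\mu_s\asymp(1+1/r)^k\,(k+1)^{-1/(2r)}.$$
Thus $\mu_s\to\infty$, and the ratios $\mu_{s+1}/\mu_s$ and $\kappa_{s+1}/\kappa_s$ are bounded. Moreover $2^k\asymp\mu_s^\beta(k+1)^{\beta/(2r)}$ and $k+1\lesssim\ln(e\mu_s)$. Since $\beta<r$, (7) yields
$$\kappa_s\gtrsim\mu_s^{r-\beta}\big/\sqrt{\ln(e\mu_s)}.\tag{10}$$

The two conditions $\mu_s^{r-1}\le\Lambda$ and $\kappa_s\le K$ hold at $s=0$. Increase $s$ until the next increment would violate one of them. At that point, either $\kappa_s\gtrsim K$ or $\mu_s^{r-1}\asymp\Lambda$. In the second case, (10) gives $\kappa_s\gtrsim K_*$. In both cases, $\kappa_s\gtrsim\min\{K,K_*\}$.

Take $p=5\ell$ and $M=\lceil C\varepsilon^{-1}(\ell/\mu_s)^r\rceil$. The first condition says that $(\ell/\mu_s)^{r-1}\ge1/\varepsilon$. Hence $\mu_s\le\ell$ and $M\ge C\varepsilon^{-2}\ell/\mu_s$. For large $C$, the $L^p$ norm in Lemma 3.4 is therefore at most $\varepsilon/(2e)$.

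By Markov's inequality, a given pair has error above $\varepsilon/2$ with probability at most $e^{-p}=n^{-5}$. So, except with probability $n^{-3}$, all pairs have error at most $\varepsilon/2$ before the final multiplication. In particular, all squared norms are then at most $3/2$. For $E=\lceil C\ell/\varepsilon^2\rceil$, the sign matrix changes all inner products by at most $\varepsilon/2$, except with probability $n^{-3}$ (Achlioptas, 2003).

Finally, (7) gives $D=M\mu_s^r/\kappa_s\lesssim\ell^r/(\varepsilon\kappa_s)$. The last claim follows by taking $K\ge K_*$, since $r-(r-1)\theta=\beta$. $\square$

Theorems 3.2 and 3.5 together give the exact order of the trade-off.

**Corollary 3.6.** *Let $n\ge\max\{3,n_r\}$, $\ell^{1-r}\le\varepsilon\le\varepsilon_r$, $d\ge\varepsilon^{-1/r}\ell$ and $1\le K\le K_*$. The least width of an $(n,\varepsilon)$-accurate up/down map with noise gain at most $K$ is*
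$$D\asymp\frac{\log^rn}{\varepsilon K}.$$

Hamid et al. point out that a bound on $D$ is uninformative once it exceeds the size $\binom{d+r-1}{r}$ of the explicit kernel expansion. For approximation on the whole sphere, maps with bounded noise gain cannot improve on the order of that expansion. Algorithm 1 can.

**Corollary 3.7.** *Fix $0<\varepsilon\le\varepsilon_r$. For each $d\ge2$ there is a deterministic up/down map with $D=O_{r,\varepsilon}(d^\beta\sqrt{\log d})$ and $E=O_{r,\varepsilon}(d)$ such that*
$$\sup_{|x|=|y|=1}|\langle G(x),G(y)\rangle-\langle x,y\rangle^r|\le\varepsilon.$$
*Every up/down map that has this property with probability at least $3/4$ satisfies $D\kappa\gtrsim d^r$.*

**Proof:** The error is a homogeneous polynomial of degree $r$ in each of $x$ and $y$. By polarization, its Lipschitz constant in each variable on the sphere is at most $C$ times its supremum. The supremum is therefore at most twice the maximum over pairs from a net of mesh $1/(4C)$. Such a net has $e^{O_r(d)}$ points.

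Apply Theorem 3.5 to the net with accuracy $\varepsilon/2$, increasing $n$ if necessary so that $\Lambda\ge1$. Then fix a successful realization. For the converse, such a map is $(n,\varepsilon)$-accurate for every $n$, so Theorem 3.2 applies with $n\to\infty$. $\square$

### 3.5 Efficient Generation

Each block of Algorithm 1 first computes $rN$ Gaussian projections of $x$, where $N\le2^k$. Step 1 then takes $r$ fast Hadamard transforms of length $2^k$ and an entrywise product. Step 2 takes one more transform. The work between the Gaussian projections and the final JL matrix is thus $O_r(D\log(2D))$.

These are the operations already used in the structured CRAFTMaps of Hamid et al. The difference is that the inputs of the first transforms are supported on one Hamming slice, and the outputs of the last are read on the complementary slice.

For the parameters of Theorem 3.5 we have $\kappa\le\mu^r\le\ell^r$. In the noise model of Section 3.1, the amplification is therefore offset by $O_r(\log\log n)$ extra bits of precision per product.

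## 4 A Lower Bound for Convolution Maps

Theorem 3.2 becomes weak when $\kappa$ is large. We now remove the dependence on $\kappa$ for the family to which our construction belongs.

Let $\Gamma$ be an abelian group of order $D$. Fix weights $\sigma_1,\dots,\sigma_r:\Gamma\to[0,\infty)$ and draw independent $w_{j,a}\sim\mathcal N(0,I_d)$. A **Gaussian convolution map** is
$$G(x)=Q(u_1*\dots*u_r),\qquad u_j(a)=\sigma_j(a)\,w_{j,a}^{\mathsf T}x,$$
where $Q$ is any complex matrix, possibly random, that is independent of the $w_{j,a}$. By the convolution theorem, this is an up/down map of width $D$. Algorithm 1 with $M=2^m$ has this form in distribution: take $\Gamma=\mathbb Z_2^k\times\mathbb Z_2^m$ and let each $\sigma_j$ be the indicator of $\mathcal S\times\mathbb Z_2^m$.

**Theorem 4.1.** *If $n$ is sufficiently large in terms of $r$ and $d\ge n$, then every $(n,\frac12)$-accurate Gaussian convolution map has $D\gtrsim(\log n)^{r/3}$.*

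**Proof:** *Step 1: reduction to a nonnegative tensor.* Given $Q$, the images of $n$ orthonormal vectors are independent and identically distributed. As in Step 1 of Theorem 3.2, we can fix $Q$ so that each image has squared norm in $[\frac12,\frac32]$ with probability at least $1-1/n$.

Each image is distributed as $\Phi(g_1,\dots,g_r)$, where
$$\Phi(v_1,\dots,v_r)=Q\big((\sigma_1v_1)*\dots*(\sigma_rv_r)\big).$$
Apply Lemma 3.1 with constant $\psi$ to this homogeneous map of degree $r$ on $\mathbb R^{rD}$. It gives $|\Phi(v_1,\dots,v_r)|\lesssim\ell^{-r/2}$ for real unit vectors $v_j$, and hence also for complex ones.

Let $q_b$ be the columns of $Q$, and define
$$V(a_0,\dots,a_r)=|q_{-a_0}|\prod_{j=1}^r\sigma_j(a_j)\cdot\mathbf 1[a_0+\dots+a_r=0].$$
Then $\|V\|_F^2=\mathbb E|\Phi(g_1,\dots,g_r)|^2\ge1/4$. Multiplying every $v_j$ by a character $\chi$ of $\Gamma$ multiplies the convolution by $\chi$. By orthogonality of characters,
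$$|V(\cdot,v_1,\dots,v_r)|^2=\mathbb E_\chi|\Phi(\chi v_1,\dots,\chi v_r)|^2\lesssim\ell^{-r}.$$
It now suffices to show that the spectral norm of $V$ is at least $D^{-3/2}\|V\|_F$.

*Step 2: an entropy estimate.* We use an averaging argument of the kind known as correlation rounding (Raghavendra & Tan, 2012). Let $X=(X_0,\dots,X_r)$ have law $V^2/\|V\|_F^2$. This is a product measure conditioned on having sum zero. If necessary, append a coordinate that is identically zero, so that the number of coordinates is an even number $2t$.

Write $H$ for Shannon entropy. Let $h_j$ be the average of $H(X_i\mid X_U)$ over $|U|=j$ and $i\notin U$. The sequence $h_j$ is nonincreasing.

For a set $I$ of $t$ coordinates, put
$$Y=\sum_{i\in I}X_i,\qquad\Delta=\sum_iH(X_i\mid Y)-H(X\mid Y).$$
Either half $X_I$ or $X_{I^c}$ determines $Y$, and the two halves are independent given $Y$. Their mutual information is therefore $H(Y)\le\ln D$. For the same reason, $H(X_i\mid Y)$ is the entropy of $X_i$ given the opposite half, and
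$$H(X\mid Y)=H(X_I\mid X_{I^c})+H(X_{I^c}\mid X_I).$$
Averaging over $I$ and using the chain rule, we obtain
$$\mathbb E_I\Delta=2\Big(th_t-\sum_{j=t}^{2t-1}h_j\Big)\le2\Big(\sum_{j=0}^{t-1}h_j-\sum_{j=t}^{2t-1}h_j\Big)=2\,\mathbb E_IH(Y)\le2\ln D.$$

*Step 3: the test vectors.* Fix $I$ with $H(Y)+\Delta\le3\ln D$. Let $\eta_y$ be the law of $X$ given $Y=y$, and let $\nu_y$ be the product of its marginals. Then $H(Y)+\Delta$ is the expectation over $y$ of
$$\ln\frac1{\Pr(Y=y)}+\mathrm{KL}(\eta_y\,\|\,\nu_y).$$
Choose $y$ for which this quantity is at most $3\ln D$. The square roots of the marginals of $\eta_y$ are unit vectors. On these vectors, $V/\|V\|_F$ takes the value
$$\sum_{\mathbf a}\sqrt{\Pr(X=\mathbf a)\,\nu_y(\mathbf a)}\ \ge\ \sqrt{\Pr(Y=y)}\sum_{\mathbf a}\sqrt{\eta_y(\mathbf a)\nu_y(\mathbf a)}.$$
By Jensen's inequality, the last sum is at least $e^{-\mathrm{KL}(\eta_y\|\nu_y)/2}$. The value is thus at least $D^{-3/2}$. Together with Step 1, this gives $D^3\gtrsim\ell^r$. $\square$

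## 5 Conclusions and Future Work

At fixed degree and small fixed accuracy, the exponent $2r+2$ in the original analysis of CRAFTMaps can be lowered to $r$, and no further, as long as the noise gain stays bounded. A matched down-projection lowers it to $\beta\approx0.69r$ within the same architecture. It does so with the least possible noise gain, up to constants.

The best exponent with unrestricted noise gain remains open. For Gaussian convolution maps it lies in $[r/3,\beta]$. For general up/down maps we have not proved that it grows with $r$. We have also not optimized the dependence of our constants on $r$, and the sizes at which the construction helps in practice remain to be tested.
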